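# Parameter Estimation–Based Observers for Generic Control–Affine Systems Need $\lceil mn/(m+1)\rceil$ Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter estimation–based observer (PEBO) writes the state of a plant as a function of the measurements, the state of a filter, and an unknown constant. We determine how many measurements this takes when the designer may choose them among all smooth functions of the state. For a residual set of smooth control–affine plants with $n$ states and $m\ge1$ inputs, at least $\lceil mn/(m+1)\rceil$ are needed. The bound holds on arbitrarily small regions, for smooth filters of any finite dimension and locally Lipschitz reconstruction maps, provided the input is not known in advance. More precisely, if $n_x\ge1$ states are unmeasured and $\rho$ independent regression equations are linear in the parameters, then $(m+1)(n_x+\rho)\le n$. Conversely, near an equilibrium with a nonsingular, controllable linearisation and independent input directions, every such pair $(n_x,\rho)$ is attained by the original PEBO with suitably designed sensors. For a constant nonzero input matrix and a generic drift, the factor $m+1$ becomes $2$.

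## 1 Introduction

Ortega, Bobtsov, Pyrkin and Aranovskiy [1] proposed to observe a nonlinear system by finding coordinates whose derivatives are measurable. An integrator reproduces these coordinates up to a constant, which is then estimated. They argued that the partial differential equation (PDE) for the coordinates is less restrictive than that of linearisation up to output injection. They also asked when it has a suitable solution, and when the resulting regression is linear.

The method has since been combined with Kazantzis–Kravaris–Luenberger (KKL) observers [2] and extended to state–affine forms [3]. The most general existence theorem we know is due to Yi, Fang and Ortega [4], building on [5]. It needs little more than backward distinguishability, but treats the input as a given function of time, so the coordinates must be recomputed for each input signal. For coordinates that serve all inputs, the closest results concern linearisation up to output injection, by a diffeomorphism [6], an immersion [7] or a dynamic compensator [8]. There the output is given and the target form is prescribed.

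In this paper both the output and the filter are left to the designer. We show that, for a generic plant, *each unmeasured state costs $m$ sensors*, however the filter is chosen. Locally, under rank conditions at an equilibrium, the pure integrators of [1] already reach this limit. For such plants no generalisation of the filter can save a further sensor. We also find the exact price of a linear regression.

The lower bound ends with a count of Taylor coefficients. This device goes back to Hilbert [9], and dimension counts underlie the non–genericity results for feedback equivalence in [10, 11]. A direct count fails here, because the filter is an arbitrary function of arbitrarily many variables and so has far more coefficients than the plant. The main step is to show that it enters only through finitely many functions of the output.

Section 2 formulates the problem and proves the main result, which is discussed in Section 3. Constant input matrices are treated in Section 4, explicit examples in Section 5, and open questions in Section 6.

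## 2 Problem Formulation and Main Result

Smooth means $C^\infty$. The list of all partial derivatives of order at most $K$ of a mapping $g$ is its $K$–jet $j^Kg$. For a scalar function of $n$ variables it has $N_n(K):=\binom{K+n}{n}$ entries. As $K\to\infty$,

$$
N_n(K+1)/N_n(K)\to1,\qquad N_{n-1}(K)/N_n(K)\to0. \tag{1}
$$

### 2.1 Joint sensor and observer design problem

Consider the smooth plant

$$
\dot X=f_0(X)+\sum_{i=1}^m u_if_i(X),\qquad X\in\mathbb R^n,\quad m\ge1. \tag{2}
$$

The designer selects a nonempty open set $\mathcal O$ and a smooth output $y=c(X)\in\mathbb R^{n_y}$ on it. We put $n_x:=n-n_y$ and always assume $n_x\ge1$.

The design of [1], restricted to $\mathcal O$, has two requirements.

**(P1)** There are smooth $\phi$, $\phi^{\tt L}$ and $h$ such that $\phi^{\tt L}(\phi(X),c(X))=X$ and

$$
D\phi(X)\Big[f_0(X)+\sum_i u_if_i(X)\Big]=h(c(X),u). \tag{3}
$$

With $\dot\chi=h(y,u)$ this gives $X=\phi^{\tt L}(\chi+\theta,y)$ for a constant $\theta$, and a regression $\dot y=\Phi(\chi,y,u,\theta)$.

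**(P2)** This regression has a consistent on–line estimator of $\theta$ with bounded state.

We seek the least possible $n_y$.

### 2.2 A general re–parameterisation

The lower bound uses much less than (P1), and does not use (P2).

**Assumption 1.** There are a number $\delta>0$, a smooth finite–dimensional filter

$$
\dot\chi=F(\chi,y,u),\qquad \chi(0)=\chi_0(y(0)),
$$

with $\chi_0$ smooth, a smooth matrix $S(\chi,y,u)\in\mathbb R^{\rho\times n_\eta}$ and a continuous mapping $\eta:\mathcal O\to\mathbb R^{n_\eta}$ with the following property. For each initial state $X_0\in\mathcal O$ there are a time $t_0>0$ and a locally Lipschitz mapping $\mathcal G_{X_0}$ such that, on $[0,t_0]$ and for all piecewise constant inputs with values in $\{0,\delta e_1,\dots,\delta e_m\}$:

1. (Reconstruction) $X(t)=\mathcal G_{X_0}(\chi(t),y(t),u(t))$.
2. (Linear regression of rank $\rho$) $S(\chi(t),y(t),u(t))\,\eta(X_0)=0$, and the Jacobian of $S(\chi,y,0)\eta(X_0)$ with respect to $y$ has rank $\rho$ at $(\chi(0),y(0))$.

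For $\rho=0$ the second condition is void. The mappings need only be defined for $(\chi,y)$ near their initial values.

The first condition says that the state could be recovered from the filter if the initial state were known. It follows from (P1).

The second condition covers the linear regressions of [1], with or without over–parameterisation. Indeed, suppose that $\rho$ components $y_a$ of $y$ satisfy

$$
\dot y_a=\Phi_0(\chi,y,u)+\Phi_1(\chi,y,u)\,\vartheta(\theta), \tag{4}
$$

with $\vartheta$ continuous. Append $\dot\Xi_j=\Phi_j$, $\Xi_j(0)=0$, to the filter. Then $y_a-\Xi_0-\Xi_1\vartheta-y_a(0)=0$ has the required form, with $\eta=(1,\vartheta,y_a(0))$.

### 2.3 Generic plants

Call a smooth mapping $g:\mathbb R^n\to\mathbb R^M$ *differentially transcendental* if, for every $K$, no nonzero polynomial $P$ with rational coefficients satisfies $P(j^Kg(X))=0$ on a nonempty open set.

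**Assumption 2.** The mapping $(f_0,\dots,f_m)$ is differentially transcendental.

For fixed $P\neq0$ and $q\in\mathbb Q^n$, the condition $P(j^Kg(q))\neq0$ is open and dense in both the weak and the Whitney $C^\infty$ topology. There are countably many such conditions. Hence Assumption 2 holds on a residual set of plants. Explicit members of this set are given in Section 5.

### 2.4 A lower bound

**Proposition 1.** *If the plant (2) satisfies Assumption 2, then every smooth output with $n_y<n$ that satisfies Assumption 1 obeys*

$$
(m+1)(n_x+\rho)\le n. \tag{5}
$$

**Proof.** We shrink $\mathcal O$ several times without renaming it.

*Step 1: coordinates and brackets.* By Assumption 2, $f_0$ does not vanish identically on $\mathcal O$. Take local coordinates $Z=\Psi(X)$ in which $f_0$ becomes $e_1$. Let $b_i(Z)$ represent $f_i$, and put $b:=(b_1,\dots,b_m)$. Assumption 1 carries over to these coordinates. We keep the names $c$, $\eta$, $\mathcal G$ and write $\partial_1=\partial/\partial Z_1$.

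Let $F_0:=F(\cdot,\cdot,0)$ and $F_i:=[F(\cdot,\cdot,\delta e_i)-F_0]/\delta$. On the joint state $w=(Z,\chi)$ define the vector fields

$$
a:=\big(e_1,F_0(\chi,c(Z))\big),\qquad g_{i,0}:=\big(b_i(Z),F_i(\chi,c(Z))\big),
$$

$$
g_{i,\ell+1}:=Dg_{i,\ell}\,a-Da\,g_{i,\ell}.
$$

Then $g_{i,\ell}=(\partial_1^\ell b_i,\gamma_{i,\ell})$, where

$$
\gamma_{i,\ell+1}=\partial_1\gamma_{i,\ell}+(\partial_\chi\gamma_{i,\ell})F_0-(\partial_\chi F_0)\gamma_{i,\ell}-(\partial_yF_0)\,Dc\,\partial_1^\ell b_i .
$$

Let $S_\ell$ be the $\ell$–th Lie derivative of $S(\chi,c(Z),0)$ along $a$. Induction on $\ell$ gives two facts, in which all polynomials have integer coefficients.

* **(F1)** $\gamma_{i,\ell}$ is a polynomial in the derivatives of order at most $\ell$ of $F_0,\dots,F_m$ and $c$, and in $\partial_1^jb_i$ for $j<\ell$.
* **(F2)** For $\ell\ge1$, the difference $S_\ell-\sum_k(\partial_{y_k}S)\,\partial_1^\ell c_k$ is a polynomial in the derivatives of order at most $\ell$ of $S$ and $F_0$, and in $\partial_1^jc$ for $j<\ell$.

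We write $g_{i,\ell}(Z)$ and $S_\ell(Z)$ for the values at $\chi=\chi_0(c(Z))$. Differentiating the regression at $t=0$, with $u\equiv0$, gives

$$
S_\ell(Z)\,\eta(Z)=0\qquad\text{for all }\ell\ge0. \tag{6}
$$

By the rank condition and the continuity of $\eta$, we can split $c=(c_a,c_b)$, with $c_a\in\mathbb R^\rho$, so that

$$
J(Z,\eta):=\partial_{y_a}[S(\chi,y,0)\eta]\big|_{(\chi,y)=(\chi_0(c(Z)),\,c(Z))}
$$

is invertible at $\eta=\eta(Z)$ for all $Z\in\mathcal O$.

*Step 2: the mapping $\Pi(v,\omega):=(Dc_b(Z)v,\ \omega)$ is injective on the span of all the $g_{i,\ell}(Z)$.*

Fix an initial state $Z_0$. Let $w(t)$ be the trajectory with zero input and $M(t,s)$ the transition matrix of its linearisation. Let $C$ be a Lipschitz constant of $\mathcal G_{Z_0}(\cdot,\cdot,0)$ near the initial point. For small $t\ge0$, let $\mathcal C_t$ be the closed set of vectors $(v,\omega)$ with

$$
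|v|\le C(|Dc\,v|+|\omega|),\qquad D_w\big[S(\chi,c(Z),0)\,\eta(Z_0)\big](v,\omega)=0, \tag{7}
$$

the derivatives being taken at $w(t)$.

Let $t>0$, and choose finitely many distinct times $s_j\in(0,t)$, indices $i_j$ and reals $r_j$. Define $u^\pm$ to equal $\delta e_{i_j}$ on $[s_j,s_j+\varepsilon|r_j|/\delta)$ whenever $\pm r_j>0$, and zero elsewhere. The standard expansion for needle variations shows that the corresponding states satisfy $w^\pm(t)=w(t)+O(\varepsilon)$ and

$$
w^+(t)-w^-(t)=\varepsilon\sum_j r_jM(t,s_j)\,g_{i_j,0}(w(s_j))+o(\varepsilon).
$$

Both trajectories start at $Z_0$, and both inputs vanish at time $t$. By Assumption 1, the sum therefore belongs to $\mathcal C_t$. Since $\mathcal C_t$ is closed, the $s_j$ may also coincide. Thus $\mathcal C_t$ contains the linear span of the curves $s\mapsto M(t,s)g_{i,0}(w(s))$.

This span also contains the derivatives of these curves, which are $M(t,s)g_{i,\ell}(w(s))$. Letting $s\to t$ and then $t\to0$, we find that every linear combination $(v,\omega)$ of the $g_{i,\ell}(Z_0)$ lies in $\mathcal C_0$.

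If moreover $\Pi(v,\omega)=0$, the equation in (7) reads $J\,Dc_a\,v=0$. Hence $Dc\,v=0$, and the inequality gives $v=0$.

*Step 3: two differential equations.* Choose a point where the rows of all the $S_\ell(Z)$ span a space of maximal dimension, and select a basis among these rows. It remains a basis nearby. Within that neighbourhood do the same for the vectors $\Pi g_{i,\ell}(Z)$, and shrink $\mathcal O$ so that a fixed maximal minor of this second basis does not vanish. Let $L\ge1$ exceed all indices $\ell$ occurring in the two bases.

Let $\Lambda(y)$ list the derivatives of order at most $L$ of $F_0,\dots,F_m$ and $S(\cdot,\cdot,0)$ at $(\chi_0(y),y)$. It is a function of only $n_y\le n-1$ variables. Define also

$$
\beta:=\big(Dc_b\,\partial_1^Lb_i\big)_{i=1}^m\in\mathbb R^{m(n_y-\rho)} .
$$

We claim that, on a smaller open set,

$$
\partial_1^Lc_a=R_1\big((\partial_1^jc_a)_{j<L},\ j^Lc_b,\ \Lambda\circ c\big), \tag{8}
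$$

$$
\partial_1^Lb=R_2\big((\partial_1^jb)_{j<L},\ \beta,\ j^Lc,\ \Lambda\circ c\big), \tag{9}
$$

where $R_1,R_2$ are rational over $\mathbb Q$ and their denominators do not vanish at these arguments.

Equation (8) is void if $\rho=0$. Otherwise, fix a point $Z^\circ$ and complete the basis rows by unit rows to a square matrix $Q(Z)$, invertible near $Z^\circ$. By (6), $Q(Z^\circ)\eta(Z^\circ)$ has the form $(0,\tau^\circ)$. Take a rational vector $\tau$ close to $\tau^\circ$ and put $\tilde\eta(Z):=Q(Z)^{-1}(0,\tau)$. Then $J(Z,\tilde\eta(Z))$ is invertible near $Z^\circ$.

The basis rows annihilate $\tilde\eta$, so $S_L\tilde\eta=0$. By (F2), this equation is affine in $\partial_1^Lc_a$ with coefficient $J(Z,\tilde\eta)$. Solving it gives (8).

For (9), expand $\Pi g_{i,L}=(\beta_i,\gamma_{i,L})$ in the second basis:

$$
\Pi g_{i,L}=\sum\lambda_{i}^{k,\ell}\,\Pi g_{k,\ell}.
$$

By Cramer's rule and (F1), the coefficients are rational in the arguments of $R_2$. By Step 2, the same relation holds without $\Pi$. Its $Z$–component is $\partial_1^Lb_i=\sum\lambda_i^{k,\ell}\partial_1^\ell b_k$, which is (9).

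*Step 4: counting.* Let $\alpha$ be a multi–index with $\alpha_1\ge L$ and $|\alpha|\le K$. Applying $\partial^{\alpha-Le_1}$ to (8) gives a formula for $\partial^\alpha c_a$ in which $c_a$ appears only through derivatives of order less than $|\alpha|$. The same holds for $b$ and (9).

By induction on $|\alpha|$, the jet $j^Kb(Z)$ is therefore a fixed rational function over $\mathbb Q$ of:

* $j^Kc_b(Z)$ and $j^K\beta(Z)$;
* $(j^K\Lambda)(c(Z))$;
* the derivatives $\partial^\alpha c_a(Z)$ and $\partial^\alpha b(Z)$ with $\alpha_1<L$ and $|\alpha|\le K$.

The last two groups have $O(N_{n-1}(K))$ entries. By (1), the total number of arguments is

$$
\big[(m+1)(n_y-\rho)+o(1)\big]N_n(K). \tag{10}
$$

Now $f_0=(D\Psi)^{-1}e_1$ and $f_i=(D\Psi)^{-1}(b_i\circ\Psi)$. So the $(m+1)nN_n(K)$ entries of $j^K(f_0,\dots,f_m)$ are fixed rational functions of the arguments above and of the $nN_n(K+1)$ entries of $j^{K+1}\Psi$.

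Suppose that $n+(m+1)(n_y-\rho)<(m+1)n$. For large $K$ these rational functions outnumber their variables, so they satisfy a nonzero polynomial relation over $\mathbb Q$. This relation holds for $j^K(f_0,\dots,f_m)$ on an open set, contradicting Assumption 2. Hence $(m+1)(n_y-\rho)\ge mn$, which is (5). ∎

### 2.5 A matching design

We work near an equilibrium, the case left open by the Frobenius argument of [1, Section 2.5].

**Assumption 3.** We have $f_0(0)=0$. The matrix $A:=Df_0(0)$ is nonsingular, and $\operatorname{rank}(A-\lambda I)\ge n-m$ for all real $\lambda$. The vectors $B_i:=f_i(0)$, $i=1,\dots,m$, are independent.

By the Hautus test, the rank inequality holds if the linearisation is controllable. Up to a translation of the equilibrium, Assumption 3 persists under $C^1$–small perturbations. It is therefore compatible with Assumption 2.

**Proposition 2.** *Let Assumption 3 hold, let $n_x\ge1$ and $\rho\ge0$ satisfy (5), and fix any matrix $\Phi_1\in\mathbb R^{\rho\times n_x}$.*

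1. *Near the origin there are coordinates $(x,y)\in\mathbb R^{n_x}\times\mathbb R^{n-n_x}$ in which $x$ and $\rho$ components $y_a$ of $y$ satisfy*
$$
\dot x=h(y,u),\qquad \dot y_a=h_a(y,u)+\Phi_1x. \tag{11}
$$
*In particular, (P1) holds with $\phi=x$, and (4) holds with $\vartheta=\theta$.*
2. *There is a neighbourhood of $(X,u)=(0,0)$ such that, along all trajectories remaining in it, (P2) holds with any prescribed exponential rate and for all initial states of the observer.*

**Proof.** Put $\kappa:=n_x+\rho$. From $n\ge(m+1)\kappa$ we get $n\ge2\kappa$ and $n-m\ge2\kappa-1$.

*Step 1: there is $T\in\mathbb R^{\kappa\times n}$ such that the rows of $T$ and $TA$ are independent and $TB_m\neq0$.*

Suppose that $j<\kappa$ rows of $T$ have been chosen. Let $\pi$ be the quotient map of the space of row vectors by the span of $T_1,T_1A,\dots,T_j,T_jA$. Its range has dimension at least two.

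If no further row can be added, then $\pi(p)$ and $\pi(pA)$ are dependent for every row $p$. In coordinates,

$$
\pi_k(p)\,\pi_l(pA)=\pi_l(p)\,\pi_k(pA).
$$

The linear forms $\pi_k$ are independent, so unique factorisation gives $\pi(pA)=\lambda\pi(p)$ for a single real $\lambda$. Then $\operatorname{rank}(A-\lambda I)\le2j\le2\kappa-2<n-m$, a contradiction. Hence $\kappa$ rows can be chosen. A small perturbation ensures $TB_m\ne0$.

*Step 2: quadratic terms.* Let $W_0:=\ker T\cap\ker TA$. It has dimension at least $(m-1)\kappa$ and does not contain $B_m$. We construct symmetric matrices $H_1,\dots,H_\kappa$, with $H_jB_m=0$, such that the covectors

$$
B_i^\top H_j,\qquad 1\le i<m,\quad 1\le j\le\kappa,
$$

are independent on $W_0$. For $m=1$ take $H_j=0$.

Suppose that $H_1,\dots,H_{j-1}$ have been found, and let $W_{j-1}\subset W_0$ be the common kernel of their covectors. Its dimension is at least $m-1$. In $\mathbb R^n/\mathbb RB_m$, let $U$ be the span of $B_1,\dots,B_{m-1}$, and let $V$ be an $(m-1)$–dimensional subspace of the image of $W_{j-1}$.

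Extend a basis $(p_k)$ of $U\cap V$ by vectors $(q_l)$ to a basis of $U$, and by vectors $(q'_l)$ to a basis of $V$. All these vectors together are independent. So there is a symmetric form with $H(p_k,p_k)=H(q_l,q'_l)=1$ that vanishes on all other pairs of them. It pairs $U$ and $V$ nondegenerately, and its pull–back to $\mathbb R^n$ serves as $H_j$.

*Step 3: coordinates.* By the flow–box theorem we may assume $f_m\equiv B_m$ near the origin. The change of coordinates can be taken tangent to the identity, so $A$ and the $B_i$ are unchanged. Define

$$
z_j(X):=T_jX+\tfrac r2X^\top H_jX,\qquad v_i:=Dz\,f_i\in\mathbb R^\kappa\quad(0\le i<m).
$$

Since $Dz\,f_m=TB_m$,

$$
\dot z=v_0+\sum_{i=1}^{m-1}u_iv_i+u_mTB_m. \tag{12}
$$

At the origin, $Dz=T$ and $Dv_0=TA$. For $i\ge1$, the $j$–th row of $Dv_i$ is $rB_i^\top H_j+T_jDf_i(0)$. For large $r$ these last rows are independent on $W_0$. Hence $(z,v_0,\dots,v_{m-1})$ has rank $(m+1)\kappa$ and can be completed by functions $s$ to a coordinate system.

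Split $z=(x,y_a)$ and choose the sensors

$$
y:=\big(y_a,\ v_0-(0,\Phi_1x),\ v_1,\dots,v_{m-1},\ s\big).
$$

Then $(x,y)$ are coordinates, and (12) becomes (11).

*Step 4: the estimator.* We use the immersion and invariance estimator for monotone parameterisations [12]. Write $\dot y=f_y(x,y,u)$, and let $A_{21}:=\partial_xf_y$ at the equilibrium $(0,y_*,0)$. Since $\dot x$ does not depend on $x$ and $A$ is nonsingular, $A_{21}$ has a left inverse $A_{21}^\dagger$.

Choose $r_0>0$ and a bounded neighbourhood $\mathcal N$ of $(y_*,0)$ such that

$$
\|A_{21}^\dagger\partial_xf_y-I\|\le\tfrac12\qquad\text{for }|x|_\infty\le2r_0,\ (y,u)\in\mathcal N .
$$

Let $\sigma$ be a smooth, $1$–Lipschitz mapping of $\mathbb R^{n_x}$ into this cube that equals the identity for $|x|_\infty\le r_0$. Then

$$
\Delta(x,y,u):=A_{21}^\dagger f_y(\sigma(x),y,u)-\sigma(x)
$$

is $\frac12$–Lipschitz in $x$ on all of $\mathbb R^{n_x}$. For $\gamma>0$ take

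$$
\dot\chi=h(y,u),\qquad \dot\zeta=-\gamma[\hat x+\Delta(\hat x,y,u)],\qquad \hat\theta=\zeta+\gamma A_{21}^\dagger y,\qquad \hat x=\chi+\hat\theta .
$$

While $|x|_\infty\le r_0$ and $(y,u)\in\mathcal N$, we have $A_{21}^\dagger\dot y=x+\Delta(x,y,u)$. The error $\tilde\theta:=\hat\theta-\theta=\hat x-x$ then obeys

$$
\dot{\tilde\theta}=-\gamma\big[\tilde\theta+\Delta(\hat x,y,u)-\Delta(x,y,u)\big].
$$

Therefore $|\tilde\theta(t)|\le e^{-\gamma t/2}|\tilde\theta(0)|$. The states $\chi=x-\theta$ and $\zeta$ are bounded. ∎

### 2.6 Main result

Propositions 1 and 2 combine as follows.

**Corollary 1.** *Let the plant (2) satisfy Assumptions 2 and 3. For $n_x\ge1$ and $\rho\ge0$ the following are equivalent.*

1. *Some smooth output with $n-n_x$ components satisfies Assumption 1, with rank $\rho$, on some open set.*
2. *Some smooth output with $n-n_x$ components satisfies (P1), (P2) and (4) near the equilibrium.*
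3. *$(m+1)(n_x+\rho)\le n$.*

*In particular, the least number of sensors for a local PEBO is $\lceil mn/(m+1)\rceil$, where the value $n$ means that the whole state must be measured.*

## 3 Discussion

**R1** Proposition 1 applies to every design based on a smooth solution of

$$
\partial_t\phi+D\phi\Big[f_0+\sum_iu_if_i\Big]=\mathcal A(y,u,t)\phi+\mathcal B(y,u,t),
$$

of any dimension, with smooth coefficients and with $(\phi(\cdot,t),c)$ injective. This includes the coordinate changes of [1, 2, 3, 6, 7] for outputs without feedthrough.

To see this, let $\chi$ consist of a clock, a copy $\xi$ of the right–hand side and its fundamental matrix $\Omega$, so that $\phi=\xi+\Omega\theta$. No regularity of the left inverse need be assumed. A smooth injective mapping is an immersion on some open set, and has a smooth local left inverse there.

**R2** There is no conflict with [4, 5], where the transformation depends on the input signal. Proposition 1 shows that, for generic plants with fewer than $mn/(m+1)$ sensors, this dependence cannot be removed. The proposition does not restrict asymptotic observers that give up the exact identity in Assumption 1.

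**R3** It is argued in [1] that injectivity of $(\phi,c)$ is a weaker demand than the injectivity of $\phi$ alone used in KKL observers. The difference can now be measured.

Suppose that $\mathcal G_{X_0}$ does not depend on $y$, and take $\rho=0$. The inequality in (7) becomes $|v|\le C|\omega|$, so $\Pi$ may be replaced by $(v,\omega)\mapsto\omega$, and $\beta$ disappears from (9). The count then gives $n_y\ge mn$, which contradicts $n_y<n$. Thus, for the plants of Corollary 1, partial injectivity saves $\lfloor n/(m+1)\rfloor$ sensors and full injectivity saves none.

**R4** For the plants of Corollary 1, each linear regression equation costs exactly one unmeasured state, and over–parameterisation does not lower this cost. A completely linear regression, $\rho=n_y$, is impossible. One with $\rho=n_x$ exists exactly when $n_x\le n/(2m+2)$. In that case we may take $\Phi_1=I$, so no excitation is needed.

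**R5** The model in [1] need not be affine in $u$. For $\dot X=f(X,u)$, fix distinct admissible input values $u^0,\dots,u^n$. Switching among them gives a plant (2) with $n$ inputs, $\delta=1$, $f_0=f(\cdot,u^0)$ and $f_i=f(\cdot,u^i)-f_0$. By the argument of Section 2.3, it satisfies Assumption 2 for a residual set of $f$. Then (5) gives $n_x<1$. Hence, for a generic non–affine plant, no smooth output with $n_y<n$ admits a re–parameterisation valid for all such switching inputs.

## 4 Case of a Constant Input Matrix

Plants with constant input vectors violate Assumption 2. Their threshold does not depend on the number of inputs.

**Proposition 3.** *Consider $\dot X=f_0(X)+Bu$ with $B\ne0$.*

1. *If $f_0$ is differentially transcendental, then Assumption 1 with $n_x\ge1$ implies $2(n_x+\rho)\le n$.*
2. *Suppose that $f_0(0)=0$, that $A=Df_0(0)$ is nonsingular, and that $\operatorname{rank}(A-\lambda I)\ge n-1$ for all real $\lambda$. Then the conclusions of Proposition 2 hold whenever $n_x\ge1$ and $2(n_x+\rho)\le n$.*

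**Proof.** After relabelling, the first entry of the first column $B_1$ is nonzero. Set the other inputs to zero and follow the proof of Proposition 1, with $m=1$, up to (10). That part uses Assumption 2 only to ensure $f_0\not\equiv0$ on $\mathcal O$.

The identity $D\Psi\,B_1=b_1\circ\Psi$ can be solved for $\partial\Psi/\partial X_1$. Differentiate it, and use induction first on the order and then on the number of $X_1$–derivatives. This expresses $j^{K+1}\Psi$ rationally in $j^Kb_1$, the entries of $B_1$, and the $nN_{n-1}(K+1)$ derivatives of $\Psi$ not involving $X_1$.

Hence $j^Kf_0$, which has $nN_n(K)$ entries, is a rational function over $\mathbb Q$ of $[2(n_y-\rho)+o(1)]N_n(K)$ arguments. As before, transcendence forces $2(n_y-\rho)\ge n$, which is the first claim.

For the second, Step 1 of the proof of Proposition 2 gives $T$, because $n-1\ge2\kappa-1$. Put $z:=TX$ and $v_0:=Tf_0(X)$. Then $(z,v_0)$ has rank $2\kappa$ at the origin and $\dot z=v_0+TBu$. The choice of sensors and the estimator are unchanged. ∎

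## 5 Application to Two Examples

### 5.1 Explicit plants near any polynomial model

For $\nu\ge1$ put $\omega_\nu:=(e^{-\nu},e^{-\nu^2},\dots,e^{-\nu^n})$. Define $s:\mathbb R^n\to\mathbb R^M$ by

$$
s_k(X):=\sum_{\nu\equiv k\ (\mathrm{mod}\ M)}2^{-\nu}\cos(\omega_\nu^\top X).
$$

This mapping is analytic, and all partial derivatives of its components are bounded by one.

**Proposition 4.** *For every polynomial mapping $p:\mathbb R^n\to\mathbb R^M$ and every $\varepsilon\ne0$, the mapping $p+\varepsilon s$ is differentially transcendental.*

**Proof.** Otherwise, by analyticity, $Q(X,j^Ks(X))=0$ on $\mathbb R^n$ for some nonzero real polynomial $Q$. Let $Q_{\rm top}$ be its homogeneous part of highest degree in $X$. For a sequence of phases $\varphi=(\varphi_\nu)$, let $\mathcal J(\varphi)$ be the $K$–jet at zero of the series with terms $2^{-\nu}\cos(\omega_\nu^\top X+\varphi_\nu)$.

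Since $e$ is transcendental, the $\omega_\nu$ are independent over $\mathbb Q$. So are the numbers $\omega_\nu^\top v$, for all $v$ outside countably many hyperplanes. For such $v$ and any $\varphi$, Kronecker's theorem gives $t_l\to\infty$ with $t_l\omega_\nu^\top v\to\varphi_\nu$ modulo $2\pi$ for each $\nu$. Then $j^Ks(t_lv)\to\mathcal J(\varphi)$, and so $Q_{\rm top}(v,\mathcal J(\varphi))=0$. It remains to show that the range of $\mathcal J$ has an interior point, since this forces $Q_{\rm top}=0$.

Split each residue class into two infinite sets, with $\varphi_\nu=0$ on one and $\varphi_\nu=\pi/2$ on the other. In the component belonging to $\nu$, the nonzero entries of $\partial\mathcal J/\partial\varphi_\nu$ are $\pm2^{-\nu}\omega_\nu^\alpha$, with signs depending only on $\alpha$. Here $|\alpha|$ is odd on the first set and even on the second.

No nonzero polynomial vanishes at infinitely many $\omega_\nu$, because one of its monomials dominates as $\nu\to\infty$. Hence finitely many of these partial derivatives span the jet space, and the submersion theorem gives an interior point. ∎

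### 5.2 Ćuk converter

The averaged model studied in [1], with duty cycle $d=d_*+u$ and $d_*\in(0,1)$, is

$$
\begin{aligned}
L_1\tfrac{d}{dt}i_1&=-(1-d)v_2+E, & C_2\dot v_2&=(1-d)i_1+d\,i_3,\\
L_3\tfrac{d}{dt}i_3&=-d\,v_2-v_4, & C_4\dot v_4&=i_3-Gv_4 .
\end{aligned}
$$

Here $n=4$ and $m=1$. Both designs in [1] have $n_x=\rho=2$.

The matrix $A$ is tridiagonal with nonzero off–diagonal entries, so $\operatorname{rank}(A-\lambda I)\ge3$. It is nonsingular, because $AX=0$ forces $v_2$, $v_4$, $i_3$ and $i_1$ to vanish in turn. At the equilibrium $v_2=E/(1-d_*)\ne0$, so $f_1\neq0$ there. Thus Assumption 3 holds.

Now add $\varepsilon s$, with $M=8$ and $\varepsilon\ne0$ small, to $(f_0,f_1)$. By Proposition 4 and Corollary 1, the attainable pairs are exactly those with $n_x+\rho\le2$. For the perturbed converter:

* one sensor is never enough, whatever the filter;
* two redesigned sensors give a local, exponentially convergent PEBO;
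* with two sensors, not even one regression equation can be made linear.

## 6 Conclusions

For a generic smooth control–affine plant, an exact reduction of state observation to the estimation of constants can replace at most $\lfloor n/(m+1)\rfloor$ sensors. Near an equilibrium satisfying Assumption 3, the original construction of [1] replaces that many once the sensors are designed. Any design that does better must rely on an algebraic differential identity satisfied by the plant.

Three questions remain open.

* Proposition 2 is local. How many sensors are needed on a prescribed compact region?
* Our sensors are functions of the state alone. What is the threshold when they may also depend on the input?
* Polynomial and mechanical plants do not satisfy Assumption 2. What are the thresholds within these classes?
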